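# Nearly tight conditional bounds for approximating minimum spanning directed hypertrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brejová, Brown and Vinař reduced the choice of a maximum likelihood model for a DNA signal to the minimum spanning directed hypertree problem. They proved that this problem is NP-hard for tails of size two. We determine its approximability up to a quasi-polylogarithmic factor, assuming there is a $\delta>0$ such that 3-SAT formulas of size $s$ cannot be decided in time $2^{O(s^\delta)}$. On $n$ vertices, the ratio $O(n/\log n)$ is achievable in polynomial time. Under the assumption, the ratio $n/(\log n)^{C\log\log n}$ is not, for some constant $C$, even with tails of size at most two and weights 0 and 1. For weights computed from an explicit training set, the same assumption excludes the ratio $n/2^{C\sqrt{\log n\log\log n}}$. This holds even if a second order model reproduces the training set exactly.

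## 1 Introduction

A higher order tree (HOT) model generates a signal one position at a time, and lets each position depend on at most $k$ positions generated before it. For $k=1$, a model of maximum likelihood can be found efficiently [12]. Brejová, Brown and Vinař [6] expressed the general case as a minimum spanning directed hypertree problem. They showed that, with arbitrary weights, this problem is NP-hard for $k=2$.

Their theorem leaves room for algorithms that come close to the optimum. Here, we show that there is almost no such room. Our main lower bounds use the following assumption, where the size of a formula is its number of variables plus clauses.

> **(W)** There is a $\delta>0$ such that no deterministic algorithm decides 3-SAT on formulas of size $s$ in time $2^{O(s^\delta)}$.

After fixing notation in Section 2, we study the hypertree problem in Section 3. A simple algorithm achieves the ratio $O(n/\log n)$. Under (W), no polynomial-time algorithm achieves $n/(\log n)^{C\log\log n}$ for $k=2$, where $C$ is a constant. The two bounds differ by a factor of only $2^{O((\log\log n)^2)}$. By comparison, the earlier lower bounds known to us under worst-case assumptions are of the form $n^{o(1)}$.

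The weights in this reduction, as in that of [6], are not derived from sequence data. In Section 4, we treat the likelihood problem itself. We construct training sets over two letters that are reproduced exactly by a second order model, at a cost of $O(\log n)$ bits per sequence. Under (W), no polynomial-time algorithm can always find a model of any fixed order for them that costs fewer than $n/2^{C\sqrt{\log n\log\log n}}$ bits. Assuming only $\mathrm P\ne\mathrm{NP}$, the same holds with $n^{1-\varepsilon}$ bits.

## 2 Hypertrees and signal models

A *directed hyperedge* $(T,h)$ consists of a set of vertices $T$, its *tail*, and a vertex $h\notin T$, its *head*. A hypergraph has *order* $k$ if all tails have at most $k$ elements. A *spanning hypertree* selects one hyperedge with head $h$ for every vertex $h$, so that in some ordering of the vertices each selected tail precedes its head.

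Hypergraphs are given as lists of hyperedges with nonnegative rational weights. We assume that a spanning hypertree exists, and write $\mathrm{opt}$ for the minimum weight of one. Logarithms are binary, and approximation ratios are required to hold for all sufficiently large $n$.

A vertex set $Z$ is *closed* if $T\subseteq Z$ implies $h\in Z$ for every hyperedge $(T,h)$. The *closure* of a set is the smallest closed set containing it. A set *generates* the hypergraph if its closure contains every vertex. A spanning hypertree exists exactly when the empty set generates. In that case, we find one by repeatedly adding a new head whose tail is already present.

Now consider a training set of $m$ sequences of length $n$, and let $X$ be a uniformly chosen member. A HOT model of order $k$ consists of a spanning hypertree of order $k$ on the positions, called its *topology*, and a conditional distribution for each head given its tail. The *cost* of a model $Q$ is its negative log-likelihood per sequence, $\mathbb E[-\log Q(X)]$.

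For a fixed topology, the least cost is the weight of the hypertree when $(T,h)$ has weight $H(X_h\mid X_T)$ [6, proof of Theorem 1]. We call a model *exact* if it generates precisely the distribution of $X$. An exact model is optimal, and its cost is $H(X)\le\log m$.

An entropy weight is zero if $X_T$ determines $X_h$, and is at least $1/m$ otherwise. Thus all weights can be computed to within a factor of two in polynomial time, for fixed $k$. This precision is enough for our purposes.

## 3 Approximating the best hypertree

We first give the upper bound. For the lower bound, we build a monotone circuit that has a large gap between its two cases, but also has many gates. We then compose such circuits until the number of gates is close to the gap.

**A partition algorithm.** We split the vertices into groups and guess a weight limit for each group. Partitioning is a standard way to save a logarithmic factor; see Halldórsson [17].

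**Theorem 1.** *For hypergraphs of any order and every integer $1\le L\le n$, a spanning hypertree of weight at most $4\lceil n/L\rceil\cdot\mathrm{opt}$ can be found in time $8^L$ times a polynomial in the input size. In particular, the ratio $O(n/\log n)$ is achievable in polynomial time.*

*Proof.* Split the vertices into $L$ groups of size at most $\lceil n/L\rceil$. Try every $B=iw$, where $1\le i\le n$ and $w$ is a hyperedge weight. For each $B$, try every vector $(a_1,\dots,a_L)$ of nonnegative integers with sum at most $2L$. There are $\binom{3L}{L}\le 8^L$ such vectors.

In each trial, keep a hyperedge with head in group $g$ only if its weight is at most $a_gB/L$, and find a spanning hypertree if one remains. Its weight is at most $2B\lceil n/L\rceil$. Return the lightest hypertree found.

If $\mathrm{opt}=0$, a trial with $B=0$ succeeds. Otherwise, fix an optimal hypertree. Its largest weight $w$ satisfies $w\le\mathrm{opt}\le nw$, so some $B$ lies between $\mathrm{opt}$ and $2\,\mathrm{opt}$. Let $b_g$ be the largest weight this hypertree uses in group $g$. Since $\sum_g b_g\le B$, the numbers $a_g=\lceil b_gL/B\rceil$ sum to at most $2L$. This trial keeps the optimal hypertree, and therefore succeeds. For the last claim, take $L=\lceil\log n\rceil$. □

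**A circuit with a large gap.** A *monotone circuit* has two-input AND and OR gates and one output. Its *nodes* are its inputs and gates. It *accepts* a set $S$ of inputs if it outputs 1 when exactly these inputs are 1.

We use the extractors of Guruswami, Umans and Vadhan [16] in the following form. For $1\le\mu\le s/2$, there is a function
$$\mathrm{Ext}:\{0,1\}^s\times\{1,\dots,D\}\to\{0,1\}^\mu,\qquad D=s^{O(1)},$$
computable in time $s^{O(1)}$, with this property. If $y$ is uniform on a set of at least $2^{2\mu}$ strings, and $j$ is uniform and independent of $y$, then $\mathrm{Ext}(y,j)$ is within total variation distance $1/4$ of uniform.

**Lemma 1.** *There is an absolute integer constant $c\ge2$ with the following property. Given a 3-CNF formula $\varphi$ of size $s$ and a number $M=2^\mu$ with $1\le\mu\le s/2$, we can build in time $(sM)^{O(1)}$ a monotone circuit with $M$ inputs and at most $(sM)^c$ nodes. It accepts the set of all inputs, and:*

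*(a) if $\varphi$ is satisfiable, it accepts a set of at most $s^c$ inputs;*

*(b) otherwise, every accepted set has more than $M/2$ inputs.*

*Proof.* Regard $\varphi$ as a function of $s$ bits, and index the inputs by $\{0,1\}^\mu$. For $y\in\{0,1\}^s$ and a set $S$ of inputs, put
$$\Gamma(y)=\{\mathrm{Ext}(y,j):1\le j\le D\},\qquad G(S)=\{y:\Gamma(y)\subseteq S\}.$$
A distribution supported on at most $M/2$ points has distance at least $1/2$ from uniform. Hence
$$|S|\le M/2\quad\Longrightarrow\quad |G(S)|<M^2. \tag{1}$$
The circuit will reconstruct members of $G(S)$ bit by bit, and evaluate $\varphi$ on them.

A *register* is a collection of $2s$ wires, one for each pair of a position $i$ and a bit $b$. It *covers* $y$ if all wires $(i,y_i)$ are 1. It *holds* $y$ if, in addition, its other wires are 0. It is *empty* if all wires are 0. Let $\mathrm{any}(R)$ be the OR of the wires of a register $R$.

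Given a Boolean circuit $f$ on $s$ bits, we can push its negations to the inputs, at most doubling its size, and read the literals from a register. This gives a monotone circuit $[f]$. If $R$ holds $y$, then $[f](R)=f(y)$. If $R$ covers $y$, then $[f](R)\ge f(y)$. Writing $S_a$ for input $a$, define
$$\mathrm{test}(R)=\bigwedge_{j=1}^{D}\ \bigvee_{a\in\{0,1\}^\mu}\Big([\mathrm{Ext}(\cdot,j)=a](R)\wedge S_a\Big).$$
If $R$ holds $y$, then $\mathrm{test}(R)=1$ exactly when $y\in G(S)$.

We also read strings as binary integers. For each of the first $sM^4$ primes $p$, create registers $R_{i,a}$ for $0\le i\le s$ and $a\in\mathbb Z_p$. In layer 0, the register $R_{0,0}$ holds $0^s$ and the others are empty.

For $i\ge1$, $a'\in\mathbb Z_p$ and $b\in\{0,1\}$, let $R'$ be $R_{i-1,a'}$ with its two wires at position $i$ replaced by the constants encoding $b$. For each $a\in\mathbb Z_p$, form the *guard*
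$$\mathrm{any}(R_{i-1,a'})\ \wedge\ \mathrm{test}(R')\ \wedge\ [\,\cdot\equiv a\bmod p\,](R').$$
The register $R_{i,a}$ is the wirewise OR, over all $a'$ and $b$, of $R'$ ANDed with this guard. Let
$$O_p=\bigvee_{a\in\mathbb Z_p}\big(\mathrm{any}(R_{s,a})\wedge[\varphi](R_{s,a})\big).$$
The output of the circuit is $\big(\bigwedge_pO_p\big)\vee\big(\bigwedge_aS_a\big)$.

All the primes are at most $(sM)^{O(1)}$, and so are the size and construction time. The circuit accepts the full set and rejects the empty set, so constant wires can be eliminated.

Suppose that $x$ satisfies $\varphi$. Put $x^{(i)}=x_1\dots x_i0^{s-i}$ and $S=\bigcup_{i=1}^s\Gamma(x^{(i)})$, so that $|S|\le sD$. Fix any $p$. If a register in layer $i-1$ covers $x^{(i-1)}$, then for $b=x_i$ the register $R'$ covers $x^{(i)}$. Its guard for $a=x^{(i)}\bmod p$ is 1 by monotonicity, so $R_{i,a}$ covers $x^{(i)}$. By induction, a register in layer $s$ covers $x$, and $O_p=1$. This proves (a).

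Suppose that $\varphi$ is unsatisfiable and $|S|\le M/2$. By (1), the product of the positive differences between members of $G(S)$ is less than $2^{sM^4}$. It therefore has fewer than $sM^4$ prime divisors. For one of our primes $p$, the members of $G(S)$ are thus distinct modulo $p$.

For this $p$, we claim that every register is empty or holds a string. This is true in layer 0. If it is true in layer $i-1$, then a guard for $R_{i,a}$ can be 1 only when its $R'$ holds a member of $G(S)$ congruent to $a$. There is at most one such member, so the claim holds in layer $i$. Consequently $O_p=0$. As $S$ is not the full set, it is rejected. □

**From circuits to hypertrees.** The *hypergraph of a circuit* has the nodes as its vertices. An AND gate $g$ with arguments $u,v$ gives the hyperedge $(\{u,v\},g)$. An OR gate gives $(\{u\},g)$ and $(\{v\},g)$. As in reductions for target set selection [4, 8], we also feed the output $o$ back, by adding $(\{o\},v)$ for every other node $v$. The following property is immediate.

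> **(∗)** An accepted set of inputs generates the hypergraph. For a rejected set, the nodes of value 1 form a closed set that omits $o$.

The circuit of Lemma 1 may have as many as $(sM)^c$ nodes, while its gap is less than $M$. To remove this loss, we compose circuits of rapidly decreasing sizes. Large circuits occur only near the output, where there are few copies of them.

**Theorem 2.** *Given a 3-CNF formula $\varphi$ of size $s$ and an integer $2\le\lambda\le s/2$, we can construct in time $(s2^\lambda)^{O(1)}$ a hypergraph of order 2 with weights in $\{0,1\}$. Its number $n$ of vertices satisfies $2^\lambda\le n\le2^\lambda s^{O(1)}$, and:*

*(a) if $\varphi$ is satisfiable, then $\mathrm{opt}\le s^{O(\log\lambda)}$;*

*(b) otherwise, $\mathrm{opt}\ge n/s^{O(1)}$.*

*Consequently, under (W) there is a constant $C$ such that no polynomial-time algorithm approximates the minimum spanning directed hypertree within*
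$$n/(\log n)^{C\log\log n},$$
*even for order 2 and weights in $\{0,1\}$.*

*Proof.* Put $r_0=\lambda$. As long as $r_{i-1}>0$, let
$$\mu_i=\lceil r_{i-1}/c\rceil,\qquad r_i=r_{i-1}-\mu_i.$$
Since $r_i\le(1-1/c)^i\lambda$, we reach $r_t=0$ for some $t\le c\ln\lambda+1$. Note that $\sum_i\mu_i=\lambda$. Let $C_i$ be the circuit of Lemma 1 for $\varphi$ with $2^{\mu_i}$ inputs.

Start with one copy of $C_1$. For $i=1,\dots,t-1$, replace every input of every copy of $C_i$ by the output of a fresh copy of $C_{i+1}$. The result has $2^\lambda$ inputs and accepts the set of all of them.

There are $2^{\lambda-r_{i-1}}$ copies of $C_i$. Each has at most $s^c2^{c\mu_i}\le(2s)^c2^{r_{i-1}}$ nodes. Thus the total number of nodes satisfies
$$2^\lambda\le n\le t(2s)^c2^\lambda. \tag{2}$$

If $\varphi$ is satisfiable, each copy can be made to output 1 by setting at most $s^c$ of its inputs to 1. The composed circuit then accepts a set of size at most $s^{ct}=s^{O(\log\lambda)}$.

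If $\varphi$ is unsatisfiable, each copy with output 1 has more than half of its inputs equal to 1. Different copies on one level have disjoint inputs. Every accepted set therefore has size at least $2^{\lambda-t}$. Since $2^t=\lambda^{O(1)}$, this is at least $n/s^{O(1)}$ by (2).

Give weight 0 to all hyperedges of the hypergraph of this circuit. For every input $v$, add $(\emptyset,v)$ with weight 1. Then $\mathrm{opt}$ is the least size of a generating set of inputs. By (∗), this is the least size of an accepted set, which proves (a) and (b).

Finally, take $\delta$ from (W), where we may assume $\delta<1$. For large $s$, choose $\lambda=\lceil s^\delta\rceil$. The construction takes time $2^{O(s^\delta)}$. We have $\lambda\le\log n$ and $s\le(\log n)^{1/\delta}$, so the bounds in (a) and (b) differ by a factor of at least
$$n/s^{O(\log\lambda)}\ \ge\ n/(\log n)^{O(\log\log n)/\delta}.$$
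For large enough $C$, an algorithm with the stated ratio would distinguish the two cases in time $2^{O(s^\delta)}$, contradicting (W). □

If a complete hypergraph is required, we give the missing hyperedges weight $n$. This does not change the optimum.

**Note on the assumption.** Assumption (W) follows from the Satisfiability Hypothesis of Stearns and Hunt [22]. The recent refutations of the Exponential Time Hypothesis do not contradict that hypothesis; see [20].

Theorem 1 explains why our reduction takes more than polynomial time. Every ratio $n/L$ with $L=n^{o(1)}$ is achievable in time $2^{n^{o(1)}}$ times a polynomial. If such a ratio were NP-hard under polynomial-time reductions, then (W) would be false.

**Note on earlier hardness results.** HOT models are Bayesian networks of bounded in-degree. Chickering [10] proved hardness with two parents for Bayesian scores. Chickering, Heckerman and Meek [11] and Bhattacharyya et al. [5] proved hardness of finding networks with few parameters. For polytrees with two parents, Dasgupta [13] excluded some constant ratio for the log-likelihood. Maximizing the gain over the model without dependencies is a different objective, which has constant-factor approximations for fixed order [24].

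By (∗), the closest earlier lower bounds are those for the minimum monotone satisfying assignment problem [1]. Dinur and Safra [14] proved hardness within $2^{(\log n)^{1-o(1)}}$, and later PCP constructions give $n^{1/(\log\log n)^{O(1)}}$; see [18]. For the related target set selection problem, Charikar, Naamad and Wirth [7] obtained $n^{1/2-\varepsilon}$ from an average-case conjecture on planted dense subgraphs.

Several ingredients of our proof have precedents. Umans [23] used dispersers to create a gap for circuits that compute monotone functions but may contain negations. Marx [19] took an AND over a perfect hash family, at a size exponential in the solution weight; see also [15]. Recovering a list one prefix at a time is familiar from group testing [9], and substitution of circuits into one another is used to amplify gaps in [1]. Our additions are the monotone reconstruction in Lemma 1 and the decreasing sizes in Theorem 2.

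## 4 Hard training sets

In Theorem 2, only the inputs of the circuit may have an empty tail. A training set cannot enforce this, since any binary position can be generated without dependencies for at most one bit. We therefore need hypergraphs whose generating sets stay large when every vertex may be chosen. We construct these first, and then encode them in sequences.

### 4.1 Generating sets in a grid

We place a circuit on every line of a grid. The lower bound adapts the polynomial argument used for line percolation by Balister, Bollobás, Lee and Narayanan [3].

**Lemma 2.** *Let $\varphi,s,M,c$ be as in Lemma 1, and let $t\ge2$. In time $(sM^t)^{O(1)}$, we can construct a hypergraph with tails of size one or two. Its total number $N$ of vertices and hyperedges satisfies $M^t\le N\le4tM^{t-1}(sM)^c$, and:*

*(a) if $\varphi$ is satisfiable, it has a generating set of size at most $s^{ct}$;*

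*(b) otherwise, every generating set has size at least $(M/2)^{t-1}$.*

*Proof.* Number the inputs of the circuit of Lemma 1 by $[M]=\{1,\dots,M\}$. For each of the $tM^{t-1}$ axis-parallel lines of $[M]^t$, take a copy of the hypergraph of the circuit. Identify its inputs with the points of the line, according to the varying coordinate. The gates of different copies remain distinct. Within one copy, each node is the head of at most three hyperedges, which gives the bound on $N$.

If the circuit accepts $Y$, then (∗) shows by induction on $i$ that the closure of $Y^t$ contains $[M]^i\times Y^{t-i}$. Thus it contains all points. Since the circuit accepts $[M]$, it also contains all gates. This proves (a).

Suppose that $\varphi$ is unsatisfiable. Put $K=M/2+1\le M$, and let $A$ be a set of fewer than $K^{t-1}$ vertices. For each member of $A$, choose a line whose copy contains it.

The real polynomials in $t$ variables with degree less than $K$ in each variable form a space of dimension $K^t$. Vanishing on an axis-parallel line imposes at most $K$ linear conditions. Hence some nonzero polynomial $f$ in this space vanishes on all chosen lines.

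For each line $\ell$, define a set $Z_\ell$ of nodes of its copy. If $f$ vanishes on $\ell$, take all nodes. Otherwise, $f$ has at most $M/2$ zeros on $\ell$, and the circuit rejects this set of zeros. In that case, take the nodes of value 1 on this input.

Each $Z_\ell$ is closed in its copy, by (∗). The points in $Z_\ell$ are exactly the zeros of $f$ on $\ell$, so these sets agree on shared vertices. Their union is therefore closed, and it contains $A$. A nonzero polynomial of degree less than $M$ in each variable cannot vanish on all of $[M]^t$. Thus the union omits a point, and $A$ does not generate. □

### 4.2 Encoding a hypergraph in sequences

We use two letters, written 0 and 1. Most positions will be parities of a few random bits. Parities were also used by Srebro [21] to turn weights into data for undirected models. Here, we must make dependencies work in one direction only, exclude unintended dependencies, and allow an exact model.

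**Lemma 3.** *Fix $k\ge2$. Let $\mathcal G$ be a hypergraph with tails of size one or two and with $N\ge2$ vertices and hyperedges in total. Let $\gamma$ be the least size of a generating set. Given $\mathcal G$ and an integer $J\ge1$, we can construct in time $(NJ)^{O(1)}$ a binary training set of $JN^{O(1)}$ sequences. Their length $n$ satisfies $\max(N,J)\le n=O(N(J\log N)^3)$, and:*

*(a) if $\gamma\le J$, there is an exact model of order 2;*

*(b) every model of order $k$ has cost at least $\gamma/(2J)$.*

*The implied constants depend only on $k$.*

*Proof.* The construction has three steps, after which we prove (a) and (b).

*Triples.* Let $U$ be the set of vertices and hyperedges of $\mathcal G$. For each hyperedge $e=(\{u,v\},h)$, where possibly $u=v$, form the triples $(u,v,e)$ and $(e,e,h)$. For each vertex $v$, form $(v,v,v)$. There are at most $2N$ triples.

Each triple has three *slots*, and each slot is *owned* by the element of $U$ written in it. Every element of $U$ owns a slot. Call $Z\subseteq U$ *stable* if, whenever two slots of a triple have owners in $Z$, so does the third. We need two facts.

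> **(A)** If a stable set contains a generating set of $\mathcal G$, then it equals $U$.
>
> **(B)** Every $B\subseteq U$ with $2|B|<\gamma$ lies in a stable set other than $U$.

For (A), a stable set containing the tail of $e$ contains $e$, and hence its head. Its vertices thus form a closed set. It follows that it contains all vertices, and then all hyperedges.

For (B), replace each hyperedge in $B$ by its tail. This gives fewer than $\gamma$ vertices, so their closure $Z_0$ omits a vertex. Let $Z$ consist of $Z_0$ and all hyperedges with tails in $Z_0$. Then $B\subseteq Z$. For $e=(\{u,v\},h)$, we have $e\in Z$ exactly when $u,v\in Z$, and in that case $h\in Z$. Hence $Z$ is stable.

*Vectors.* We use a standard construction of vectors with limited independence [2]. Take the smallest field of characteristic two with more than $4N$ elements, and consider the vectors $(x,x^2,\dots,x^{2k+2})$ for $x\ne0$. By the Vandermonde determinant, any $2k+2$ or fewer of them are linearly independent. Regard them as vectors in $\mathbb F_2^d$, where $d=O(\log N)$.

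Assign to each triple two of these vectors, $\alpha$ and $\beta$, using no vector twice. Give its three slots the *codes* $\alpha$, $\beta$ and $\alpha+\beta$.

> **(C)** If the code of a slot $\sigma$ lies in the span of the codes of at most $k$ slots, then these slots include $\sigma$ or both other slots of its triple.

Indeed, at most $k+1$ triples are involved, and the planes spanned by their codes form a direct sum. Projection onto the plane of $\sigma$ gives the claim.

Put $q=3k+4$ and $\Lambda=Jqd$. Split the coordinates $1,\dots,\Lambda$ into $J$ consecutive *segments*, each made of $q$ consecutive *blocks* of length $d$. For a slot $\sigma$, let $\bar\sigma\in\mathbb F_2^\Lambda$ repeat its code in every block.

For each $u\in U$, fix a slot $\sigma_u$ that it owns. A *splice* owned by $u$ is specified by a slot $\tau$ of $u$ and integers $0\le a_1\le a_2\le a_3\le\Lambda$. We require that its *window* $(a_1,a_3]$ contain a whole segment. Its vector agrees with $\bar\tau$ on $(a_1,a_2]$, agrees with $\bar\sigma_u$ on $(a_2,a_3]$, and is zero elsewhere. Splices with different specifications count as different, even if their vectors coincide.

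> **(D)** Any two splices of $u$ are joined by a sequence of splices of $u$ in which consecutive vectors differ in at most one coordinate. If the two have the same window, the sequence can keep that window.

To see this, decrease $a_2$ one step at a time until $a_2=a_1$. The slot $\tau$ can then be changed without changing the vector. If necessary, enlarge the window one coordinate at a time to $(0,\Lambda]$, keeping $a_2=a_1$.

*Sequences.* Choose $\iota$ uniformly from $\{1,\dots,J\}$. Choose $z$ uniformly among the vectors of $\mathbb F_2^\Lambda$ supported in segment $\iota$, and choose an independent uniform bit $r$. Each of the $J2^{qd+1}=JN^{O(1)}$ equally likely outcomes gives one training sequence, with the following positions:

- for each $j$, the indicator $P_j$ of $\iota\le j$, the indicator $I_j$ of $\iota=j$, and the bit $rI_j$;
- the coordinates $z_1,\dots,z_\Lambda$;
- for each splice $w$, the *plain* position $\langle w,z\rangle$;
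- for each splice $w$ whose window is exactly segment $j$, the *shifted* position $\langle w,z\rangle+rI_j$.

Arithmetic is modulo two. Plain and shifted positions have the same owner as their splice, and the other positions have no owner. There are between $N$ and $6N(\Lambda+1)^3$ splices, so $n$ is as claimed.

*Proof of (a).* Let $v_1,\dots,v_J$ list a generating set, with repetitions if needed. We list the positions so that each is conditionally independent of all earlier ones, given at most two of them. By the chain rule, this yields an exact model of order 2.

Start with $P_1,\dots,P_J$, which form a Markov chain. Next list the positions $I_j=P_j+P_{j-1}$, where $P_0=0$. Then list the coordinates of $z$, giving those in segment $j$ the parent $I_j$. Given everything listed before it, such a coordinate is zero if $I_j=0$ and uniform if $I_j=1$.

For each $j$, let $w_j,w_j',w_j''$ be splices with window equal to segment $j$ that repeat the codes of the three slots of $(v_j,v_j,v_j)$. Thus $w_j+w_j'=w_j''$. List the shifted positions of $w_1,\dots,w_J$, giving the $j$th the parent $I_j$. If $I_j=0$, this position is zero. If $I_j=1$, no earlier position depends on $r$, so it is uniform given all of them.

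Every remaining position will be a copy of one earlier position or a sum of two. The coordinates of $z$ are already listed. So by (D), one plain position of $u$ gives all plain positions of $u$. Likewise, one shifted position of $u$ in segment $j$ gives all its shifted positions in that segment.

In particular, we obtain the shifted position of $w_j'$. Adding it to the shifted position of $w_j$ gives the plain position of $w_j''$, and hence all plain positions of $v_j$. Adding the plain and shifted positions of $w_j$ then gives $rI_j$.

For the slots $\sigma,\sigma',\sigma''$ of any triple, the vectors $\bar\sigma,\bar\sigma',\bar\sigma''$ are splices with sum zero. Thus the elements of $U$ whose plain positions can be obtained form a stable set. By (A), this set is $U$. Finally, each remaining shifted position is the sum of a plain position and some $rI_j$.

*Proof of (b).* Fix a topology of order $k$, and order the positions so that tails precede heads. Let $B$ be the set of owners of positions whose selected hyperedges have weight at least $1/J$. It suffices to show that $2|B|\ge\gamma$.

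Suppose not. By (B), there is a stable set $Z$ with $B\subseteq Z\ne U$. Let $h$ be the first position that has an owner $u\notin Z$, and let $T$ be its tail. Each position in $T$ has no owner or has an owner in $Z$. Choose a segment $j$ contained in the window of $h$. Since $u\notin B$,
$$\frac1J>H(X_h\mid X_T)\ge H(X_h\mid X_T,\iota)\ge\frac1J\,H(X_h\mid X_T,\iota=j).$$

Conditioned on $\iota=j$, every position is an affine function of independent uniform bits, namely $r$ and the coordinates in segment $j$. The last conditional entropy equals 1 unless the linear part of $X_h$ is spanned by the linear parts of the positions in $T$. So it is spanned by them. Now discard the coefficient of $r$. On segment $j$, the splice of $h$ is a sum of at most $k$ vectors, each a unit vector or a splice with owner in $Z$.

Say that a unit vector *spoils* the block containing its 1. Say that a splice spoils each block that is cut by one of $a_1,a_2,a_3$. The splice of $h$ and the summands together spoil at most $3(k+1)<q$ blocks. Hence some block of segment $j$ is unspoiled.

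On this block, the splice of $h$ equals the code of a slot of $u$. Each summand equals zero or the code of a slot with owner in $Z$. By (C) and the stability of $Z$, we get $u\in Z$, a contradiction. □

### 4.3 The gap in likelihood

**Theorem 3.** *Fix $k\ge2$. Consider training sets over two letters that consist of $n^{O(1)}$ sequences of length $n$ and have an exact model of order 2. Their optimal cost is $O(\log n)$.*

*(a) Under (W), there is a constant $C$ such that no polynomial-time algorithm finds, for every such training set, a model of order $k$ with cost at most $n/2^{C\sqrt{\log n\log\log n}}$.*

*(b) If $\mathrm P\ne\mathrm{NP}$, the same holds for cost $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$.*

*In particular, under (W), the minimum cost model of order $k$ cannot be approximated in polynomial time within $n/2^{C'\sqrt{\log n\log\log n}}$, for some constant $C'$.*

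*Proof.* Let $\varphi$ have size $s$, and let $t\ge2$ satisfy $t\lceil\log s\rceil\le s/2$. Apply Lemma 2 with $M=2^{t\lceil\log s\rceil}$, so that $s^t\le M\le s^{2t}$. Then apply Lemma 3 with $J=s^{ct}$. With implied constants depending only on $k$, the construction takes time $s^{O(t^2)}$, and
$$s^{t^2}\le M^t\le n\le M^ts^{O(t)}.$$
There are $n^{O(1)}$ sequences, because $N,J\le n$.

If $\varphi$ is satisfiable, the training set has an exact model of order 2. Otherwise, every model of order $k$ has cost at least
$$\frac{(M/2)^{t-1}}{2J}\ \ge\ \frac{n}{s^{O(t)}}. \tag{3}$$
Suppose an algorithm guarantees, in the first case, a cost less than a quarter of the bound (3). We can then decide $\varphi$ by running it for its time bound and estimating the weight of the topology it returns. If it returns no valid topology, we reject.

For (a), take $\delta<1$ from (W) and put $t=\lceil s^{\delta/3}\rceil$, which is admissible for large $s$. The total time is $s^{O(t^2)}\le2^{O(s^\delta)}$. We have $t^2\log s\le\log n$, and therefore also $\log s\le(3/\delta)\log\log n$. It follows that
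$$t\log s\le\sqrt{\log n\,\log s}=O\big(\sqrt{\log n\log\log n}\big).$$
Substituting in (3) proves (a), for large enough $C$.

For (b), let $t$ be a sufficiently large constant. The reduction is then polynomial, and the bound (3) is at least $n^{1-O(1/t)}$.

The last claim follows from (a), since the optimal cost on these training sets is $O(\log n)$. □

## 5 Conclusions

Under (W), we have located the best polynomial-time ratio for minimum spanning directed hypertrees between $n/(\log n)^{O(\log\log n)}$ and $O(n/\log n)$. This holds for every order $k\ge2$, while order 1 is solvable exactly. For weights derived from training sets, our lower bound is $n/2^{O(\sqrt{\log n\log\log n})}$, and it applies even to data that a second order model describes perfectly.

These are worst-case bounds for long signals. They are consistent with the good behaviour of the greedy heuristic on the short splice signals studied in [6]. Under (W), however, a strong guarantee for any efficient heuristic must rely on more than the existence of a good model.

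**Future work.** Two gaps remain. First, we do not know whether the ratio $n/(\log n)^C$ is achievable for every constant $C$. Our reduction loses a polylogarithmic factor on each of its $O(\log\log n)$ levels, and so does not decide this.

Second, our bound for training sets is weaker than our bound for arbitrary weights, because the grid of Lemma 2 uses circuits of only one size. Can the two bounds be made to agree, or do entropy weights allow a better algorithm?

## References

1. M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1):171–191, 2001.
2. N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.
3. P. Balister, B. Bollobás, J. Lee, and B. Narayanan. Line percolation. *Random Structures & Algorithms*, 52(4):597–616, 2018.
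4. C. Bazgan, M. Chopin, A. Nichterlein, and F. Sikora. Parameterized inapproximability of target set selection and generalizations. arXiv:1403.3565, 2014.
5. A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024.
6. B. Brejová, D. G. Brown, and T. Vinař. Optimal DNA signal recognition models with a fixed amount of intrasignal dependency. In *Proceedings of WABI*, 2003.
7. M. Charikar, Y. Naamad, and A. Wirth. On approximating target set selection. In *Proceedings of APPROX/RANDOM*, 2016.
8. N. Chen. On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics*, 23(3):1400–1415, 2009.
9. M. Cheraghchi and V. Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. In *Proceedings of FOCS*, 2020.
10. D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer, 1996.
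11. D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004.
12. C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.
13. S. Dasgupta. Learning polytrees. In *Proceedings of UAI*, 1999.
14. I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.
15. V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
16. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), article 20, 2009.
17. M. M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications*, 4(1):1–16, 2000.
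18. S. Hirahara. NP-hardness of learning programs and partial MCSP. In *Proceedings of FOCS*, 2022.
19. D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1):144–151, 2013.
20. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
21. N. Srebro. Maximum likelihood bounded tree-width Markov networks. In *Proceedings of UAI*, 2001.
22. R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23:209–225, 1990.
23. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*, 1999.
24. V. Ziegler. Approximation algorithms for restricted Bayesian network structures. *Information Processing Letters*, 108(2):60–63, 2008.
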